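# Computing Perfect Bayesian Equilibria by Regret Minimization: A Refutation and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Perfect Bayesian equilibrium (PBE) asks each player in an extensive-form game to act optimally at every information set, under beliefs consistent with play. The main theorem of Konicki, Chakraborty, and Wellman (2026) asserts that their algorithm PBE-CFR achieves this in two-player zero-sum games. We show that the theorem is false, both as stated and in the limit of many iterations, so it has no proof at full strength. A five-leaf game refutes it. A second game shows that no choice of initial or off-path beliefs rescues the algorithm.

We then give a short, self-contained proof of the intended conclusion for Counterfactual Regret Minimization with vanishing trembles: in every finite two-player zero-sum game with perfect recall, each limit point of the output is an exact PBE. The proof applies one telescoping identity three times. Its rate is slower than the one claimed for PBE-CFR.

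## 1 Introduction

A Nash equilibrium (NE) of an extensive-form game (EFG) can prescribe poor decisions at information sets that play never reaches. Sequential equilibrium [10] and perfect Bayesian equilibrium [4] exclude such decisions by attaching beliefs to every information set and requiring optimality against them. Counterfactual Regret Minimization (CFR) [16] is a standard method for approximating an NE of a zero-sum EFG, so it is natural to ask whether it can deliver these refinements too.

Konicki, Chakraborty, and Wellman [9] propose an adaptation, PBE-CFR, which removes the reach-probability weights from both the regrets and the average strategy of CFR. Their Theorem 4.3 states that the output is sequentially rational in two-player zero-sum games. The accompanying text presents this as a convergence guarantee.

Their argument passes through Lemma 4.5 of [9], whose first inequality bounds the regret of the average strategy by the average regret of the iterates. That inequality fails. Beliefs and continuation values depend nonlinearly on the strategy profile, so they do not commute with averaging.

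### 1.1 Our Contributions

- We refute [9, Theorem 4.3] for every number of iterations and in the limit (Example 1). The failure persists when Bayes' rule determines every belief, and the output need not even approach the set of NE (Theorem 2).
- We prove the intended limiting conclusion, for all information sets and all deviations, after restoring the weights and adding trembles (Theorem 3). The proof relies on no outside result.
- We show that the unmodified PBE-CFR does converge in zero-sum games of perfect information (Proposition 7).

### 1.2 Further Related Work

The corrected algorithm is not new. It is the perturbed CFR of Farina, Kroer, and Sandholm [5], which builds on Selten's trembles [14]. We use plain regret matching and tie the size of the tremble to the number of iterations. Their paper is the closest earlier work, and our Lemma 6 is essentially their guarantee for a fixed perturbation.

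Bernasconi, Marchesi, and Trovò [2] obtain the stronger refinement of extensive-form perfection by a regularized optimistic method. They make the solution error vanish faster than a power of the tremble, as we do. Ren et al. [13] shrink trembles adaptively, monitoring counterfactual regret divided by reach probability. That quotient also appears in Srinivasan et al. [15]. Exact refinements of zero-sum games can be computed by linear programming [11].

Lemma 4 is the classical regret-matching bound [3, 6]. Lemma 5 is the performance-difference identity of Kakade and Langford [8], written for EFGs. It does the work of both the CFR decomposition [16] and the one-shot deviation principle [7]. On the positive side, our contribution is only the short assembly of these ideas into an explicit bound.

Our second counterexample uses two known phenomena. No-regret dynamics can spiral outward in zero-sum games [1], and skew-symmetric payoffs keep two learners synchronized (see, for example, [12]). We know of no earlier counterexample to the theorem of [9].

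## 2 Technical Preliminaries

We consider finite two-player zero-sum EFGs with perfect recall, mostly in the notation of [9].

- $H$ is the set of nodes, and $ha$ is the child of $h$ along edge $a$. Every move of Nature has positive probability.
- $\mathcal I_j$ is the collection of information sets of player $j\in\{1,2\}$, and $n=|\mathcal I_1|+|\mathcal I_2|$.
- $A(I)$ is the action set at $I$, and $m=\max_I|A(I)|$.
- $u_1=-u_2$ are the leaf utilities, and $\Delta=\max u_1-\min u_1$.
- $d\ge1$ is the largest number of player moves on a path from the root to a leaf.

A **strategy profile** $\sigma$ gives a distribution $\sigma(I)=\sigma(\cdot\mid I)$ on each $A(I)$. It is **fully mixed** if all these probabilities are positive. Player $j$'s expected utility from node $h$ onward is $U^E_j(\sigma\mid h)$, and $U^E_j(\sigma)$ is its value at the root.

The **reach probability** of $h$ factors as $r(h,\sigma)=r_j(h,\sigma)\,r_{-j}(h,\sigma)$. The first factor collects the moves of $j$, and the second those of the opponent and Nature. Let $c>0$ be the smallest product of Nature's probabilities along a path.

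For $I\in\mathcal I_j$, perfect recall makes $r_j(h,\sigma)$ constant on $I$, and we call this constant $r_j(I,\sigma)$. We define $r(I,\sigma)$ and $r_{-j}(I,\sigma)$ by summing over $h\in I$. The latter is the probability of reaching $I$ when $j$ plays toward it, so it is at most $1$.

### 2.1 Perfect Bayesian Equilibrium

An **assessment** $(\sigma,\mu)$ adds a belief distribution $\mu(\cdot\mid I)$ on the nodes of each information set. At $I\in\mathcal I_j$, the **believed utility** and the **believed action utilities** are

$$
U^B_j(\sigma,\mu\mid I)=\sum_{h\in I}\mu(h\mid I)\,U^E_j(\sigma\mid h),\qquad
Q(I,a)=\sum_{h\in I}\mu(h\mid I)\,U^E_j(\sigma\mid ha).
$$

Define the **sequential regret**

$$
\operatorname{SReg}(\sigma,\mu)=\max_{j,\ I\in\mathcal I_j,\ \sigma'_j}
\Big[U^B_j(\sigma'_j,\sigma_{-j},\mu\mid I)-U^B_j(\sigma,\mu\mid I)\Big].
$$

The assessment is **sequentially rational** if $\operatorname{SReg}(\sigma,\mu)=0$. It is **AGM-consistent** if some total preorder $\precsim$ on $H$, read "at least as plausible as", satisfies three conditions:

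1. $h\precsim ha$ for every edge.
2. $ha\precsim h$ exactly when that edge has positive probability under $\sigma$ or Nature.
3. $\mu(h\mid I)>0$ exactly when $h\precsim h'$ for all $h'\in I$.

As in [9, Definitions 2.2–2.4], a **PBE** is a sequentially rational, AGM-consistent assessment that obeys Bayes' rule wherever $r(I,\sigma)>0$.

For fully mixed $\sigma$, Bayes' rule determines all beliefs:

$$
\mu^\sigma(h\mid I)=\frac{r(h,\sigma)}{r(I,\sigma)}=\frac{r_{-j}(h,\sigma)}{r_{-j}(I,\sigma)}.\tag{1}
$$

We write $Q^\sigma(I)$ for the resulting vector of believed action utilities. A **sequential equilibrium** is a sequentially rational limit of such assessments $(\sigma,\mu^\sigma)$.

## 3 Algorithms for Finding PBE

Both algorithms below use **regret matching**. Given reward vectors $g^1,g^2,\dots$, this rule maintains the cumulative regrets

$$
R^t(a)=\sum_{s\le t}\big(g^s(a)-\langle\tau^s,g^s\rangle\big).
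$$

It plays the distribution $\tau^{t+1}$ proportional to the positive part $(R^t)^+$. If no regret is positive, as at the start, it plays uniformly.

**PBE-CFR** [9, Section 3 and Algorithm 3.1] starts with uniform strategies and uniform beliefs. In iteration $t$, each information set performs a regret-matching step whose rewards are the believed action utilities under $(\sigma^t,\mu^t)$. The new beliefs follow Bayes' rule at reachable information sets. Elsewhere they are uniform over the most plausible nodes. The output is $\sigma^*(I)=\frac1T\sum_{t\le T}\sigma^t(I)$, with beliefs $\mu^*$ obtained from $\sigma^*$ by the same rule.

Theorem 4.3 of [9] asserts that $\operatorname{SReg}(\sigma^*,\mu^*)=0$. In the following game this quantity does not even tend to zero.

**Example 1.** Player 1 chooses *Out*, which pays $3$, or *In*. After *In*, Nature draws a lottery ticket that wins with probability $1/10$. Without seeing the draw, Player 1 chooses at information set $J$ between *Keep* and *Gamble*. *Keep* pays $4$. *Gamble* pays $10$ on a win and $0$ otherwise. Player 2 has no move and receives the negative of these payoffs.

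In iteration 1 the belief at $J$ is uniform, so *Gamble* has believed utility $5>4$. At the root, *In* is worth $(4+1)/2<3$. Thus only *Out* and *Gamble* acquire positive regret, and $\sigma^2=(\textit{Out},\textit{Gamble})$.

Under this profile $J$ is unreachable and its two nodes are equally plausible, so the belief stays uniform. *Gamble* still appears better than *Keep*, and *In* is now worth $1<3$. By induction, $\sigma^t=(\textit{Out},\textit{Gamble})$ for all $t\ge2$.

The output gives probability $1/(2T)$ to each of *In* and *Keep*. Hence $J$ is reachable, and $\mu^*$ assigns the win its true probability $1/10$. Switching to *Keep* at $J$ shows that

$$
\operatorname{SReg}(\sigma^*,\mu^*)\ \ge\ 3-\frac{3}{2T}\ \ge\ \frac32\qquad\text{for every }T\ge1 .
$$

The average regret of the iterates at $J$ is only $1/(2T)$, which contradicts [9, Lemma 4.5]. The limit profile is not an NE either, since it earns $3$ while $(\textit{In},\textit{Keep})$ earns $4$. ∎

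Read literally, the pseudocode in [9, Algorithm C.3] gives both nodes of the unreachable $J$ belief zero. That reading freezes the regrets at $J$ after iteration 1 and produces the same output.

For the correction, call a strategy **$\eta$-trembling** if it gives each action at each $I$ probability at least $\eta/|A(I)|$.

> **Algorithm 1: CFR with vanishing trembles** (after [5])
>
> *Input:* a game and a number of iterations $T$.
>
> 1. Set $\eta=T^{-1/(2d)}$, and start one regret matcher at each information set.
> 2. For $t=1,\dots,T$:
>    - At each $I$, take the matcher's distribution $\tau^t(I)$ and set $\sigma^t(a\mid I)=(1-\eta)\,\tau^t(a\mid I)+\eta/|A(I)|$.
>    - At each $I\in\mathcal I_j$, give the matcher the reward vector $g^t(I)=r_{-j}(I,\sigma^t)\,Q^{\sigma^t}(I)$.
> 3. At each $I\in\mathcal I_j$, set
> $$\bar\sigma(I)=\frac{\sum_t r_j(I,\sigma^t)\,\sigma^t(I)}{\sum_t r_j(I,\sigma^t)}.$$
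> 4. Return $\bar\sigma$ and $\bar\mu=\mu^{\bar\sigma}$.

All iterates and their average are $\eta$-trembling, so the algorithm never constructs a plausibility order. An iteration needs one downward pass for reach probabilities and one upward pass for utilities. The total cost is $O(T|H|)$ arithmetic operations and $O(|H|)$ space, within the bounds of [9, Theorem 4.1].

## 4 Theoretical Results

Example 1 might suggest that PBE-CFR only needs better off-path beliefs. Our first theorem rules this out. Its proof is in App. B.

**Theorem 2.** *There is a two-player zero-sum game with perfect recall in which every non-singleton information set is reachable under every profile, and for which the following holds. For any initial beliefs and all sufficiently large $T$, Player 2 can gain more than $0.03$ against the output of PBE-CFR by deviating at one information set. This is true both of expected utility at the root and of believed utility at that set.*

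Next is the corrected form of [9, Theorem 4.3].

**Theorem 3.** *In every finite two-player zero-sum game with perfect recall, the output of Algorithm 1 has the following properties.*

*(a) It is AGM-consistent, obeys Bayes' rule everywhere, and satisfies*

$$
\operatorname{SReg}(\bar\sigma,\bar\mu)\le d\,\Delta\Big(1+\frac{n\,m^{d}}{c}\Big)\,T^{-1/(2d)} .
$$

*(b) As $T\to\infty$, every limit point of the outputs is a sequential equilibrium and a PBE. In particular, the distance from the output to the set of PBE tends to zero.*

We use three lemmas, proved in Apps. A.1–A.3. The first concerns a single regret matcher.

**Lemma 4.** *Suppose there are at most $m$ actions, and the entries of each $g^t$ differ by at most $\Delta$. Then regret matching satisfies $\sum_{t\le T}\langle\tau-\tau^t,g^t\rangle\le\Delta\sqrt{mT}$ for every distribution $\tau$.*

The second writes the gain from any deviation as a sum of local gains.

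**Lemma 5.** *Let $\sigma$ be fully mixed and let $\sigma'_j$ be any strategy of $j$. Start play either at the root or at a node drawn from $\mu^\sigma(\cdot\mid I)$, where $I\in\mathcal I_j$. Let $\pi(J)$ be the probability that this play visits $J$ under $(\sigma'_j,\sigma_{-j})$. Then $j$'s expected gain from replacing $\sigma_j$ by $\sigma'_j$ is*

$$
\sum_{J\in\mathcal I_j}\pi(J)\,\big\langle\sigma'_j(J)-\sigma_j(J),\,Q^\sigma(J)\big\rangle .
$$

Applying this identity to the iterates gives the third.

**Lemma 6.** *Against the output $\bar\sigma$ of Algorithm 1, no $\eta$-trembling deviation raises a player's expected utility by more than $\gamma=n\Delta\sqrt{m/T}$.*

Two more applications of the identity give the bound in the theorem.

**Proof of Theorem 3(a).** The profile $\bar\sigma$ is fully mixed and $\bar\mu$ is given by (1). The preorder that makes all nodes equally plausible therefore witnesses AGM-consistency.

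Write $Q=Q^{\bar\sigma}$ and fix $J\in\mathcal I_j$. Let $j$ deviate only at $J$, putting weight $1-\eta$ on an action that maximizes $Q(J,\cdot)$ and weight $\eta$ on the uniform distribution. Lemma 5, started at the root, and Lemma 6 give

$$
r(J,\bar\sigma)\Big(\max_aQ(J,a)-\eta\Delta-\langle\bar\sigma(J),Q(J)\rangle\Big)\le\gamma .
$$

At most $d-1$ player moves precede a node of $J$, so $r(J,\bar\sigma)\ge c(\eta/m)^{d-1}$. Since $T^{-1/2}=\eta^d$, it follows that

$$
\max_aQ(J,a)-\langle\bar\sigma(J),Q(J)\rangle\le\eta\Delta\Big(1+\frac{nm^d}{c}\Big)=:\delta .
$$

Now take any $I\in\mathcal I_j$ and any strategy $\sigma'_j$, trembling or not. By Lemma 5, started at $I$, the believed gain is at most $\delta\sum_J\pi(J)$. This sum is the expected number of moves that $j$ makes, which is at most $d$. ∎

Part (b) follows by taking limits (App. A.4). Finally, we record a case in which the original algorithm works. The proof is in App. A.5.

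**Proposition 7.** *In a two-player zero-sum game whose information sets are all singletons, PBE-CFR satisfies $\operatorname{SReg}(\sigma^*,\mu^*)=O(T^{-1/2})$, with a constant depending on the game.*

## 5 Discussion

PBE-CFR does make the average believed regret of its iterates small, by Lemma 4. This property does not transfer to the assessment it returns. Reach weights make the transfer possible, and trembles turn the resulting guarantee at the root into one at every information set.

Theorem 3 covers the same games, information sets, and deviations as the claim in [9], but it falls short of that claim in three ways:

- It concerns a different algorithm. Example 1 makes some change unavoidable.
- Exact sequential rationality holds only in the limit. This is unavoidable for fully mixed outputs, including those of PBE-CFR.
- Its rate is $T^{-1/(2d)}$, with a constant exponential in $d$, whereas [9, Lemma 4.7] claims $T^{-1/2}$ for local regret. We do not know whether a comparably simple algorithm attains that rate.

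Our counterexamples concern the algorithm as specified in [9]. We have not examined its implementation, and we make no claim about the experiments reported there.

## References

[1] J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. *EC*, 2018.

[2] M. Bernasconi, A. Marchesi, and F. Trovò. Last-iterate convergence to trembling-hand perfect equilibria. arXiv:2208.08238, 2022.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1956.

[4] G. Bonanno. AGM-consistency and perfect Bayesian equilibrium. Part I: definition and properties. *International Journal of Game Theory* 42, 2013.

[5] G. Farina, C. Kroer, and T. Sandholm. Regret minimization in behaviorally-constrained zero-sum games. *ICML*, 2017. arXiv:1711.03441.

[6] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68, 2000.

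[7] E. Hendon, H. J. Jacobsen, and B. Sloth. The one-shot-deviation principle for sequential rationality. *Games and Economic Behavior* 12, 1996.

[8] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[9] C. Konicki, M. Chakraborty, and M. P. Wellman. Computing perfect Bayesian equilibria, with application to empirical game-theoretic analysis. *AAMAS*, 2026. arXiv:2602.15233.

[10] D. M. Kreps and R. Wilson. Sequential equilibria. *Econometrica* 50, 1982.

[11] P. B. Miltersen and T. B. Sørensen. Computing a quasi-perfect equilibrium of a two-player game. *Economic Theory* 42, 2010.

[12] A. D. Nguyen, I. Anagnostides, B. H. Zhang, and T. Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521, 2026.

[13] H. Ren, X. Sun, T. Ma, J. Zhang, and X. Wang. Last-iterate convergence in adaptive regret minimization for approximate extensive-form perfect equilibrium. arXiv:2508.07699, 2025.

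[14] R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4, 1975.

[15] S. Srinivasan et al. Actor-critic policy optimization in partially observable multiagent environments. *NeurIPS*, 2018.

[16] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.

# Technical Appendices

## A Omitted Proofs

### A.1 Proof of Lemma 4

Let $\rho^t=R^t-R^{t-1}$. Its entries have absolute value at most $\Delta$, and $\langle\tau^t,\rho^t\rangle=0$. The vector $(R^{t-1})^+$ is a multiple of $\tau^t$, so it is also orthogonal to $\rho^t$. In the Euclidean norm,

$$
\|(R^t)^+\|^2\le\|(R^{t-1})^++\rho^t\|^2\le\|(R^{t-1})^+\|^2+m\Delta^2 .
$$

Thus every entry of $R^T$ is at most $\Delta\sqrt{mT}$. The sum in the lemma equals $\langle\tau,R^T\rangle$. ∎

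### A.2 Proof of Lemma 5

Put $v(h)=U^E_j(\sigma\mid h)$, and let $\pi(h)$ be the probability of visiting $h$ under the deviation. The gain is the expectation, under the deviation, of $v(\text{final leaf})-v(\text{starting node})$.

Telescope this difference along the play. Moves of Nature and of the opponent contribute zero in expectation, because their distributions are unchanged. The gain is therefore

$$
\sum_{J\in\mathcal I_j}\ \sum_{h\in J}\pi(h)\sum_{a\in A(J)}\big(\sigma'_j(a\mid J)-\sigma_j(a\mid J)\big)\,v(ha).
$$

It remains to show that $\pi(h)=\pi(J)\,\mu^\sigma(h\mid J)$ for $h\in J$. By (1), it suffices that $\pi(h)$ be proportional to $r_{-j}(h,\sigma)$ on each $J$ with $\pi(J)>0$.

If play starts at the root, then $\pi(h)=r_j(J,\sigma'_j)\,r_{-j}(h,\sigma)$, as required.

Suppose play starts at $I$. By perfect recall, each $h\in J$ equals or descends from a unique node $h^\circ\in I$, and $j$'s actions between $h^\circ$ and $h$ are the same for all $h\in J$. Let $\alpha$ be their probability under $\sigma'_j$. Then

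$$
\pi(h)=\mu^\sigma(h^\circ\mid I)\,\alpha\,\frac{r_{-j}(h,\sigma)}{r_{-j}(h^\circ,\sigma)}
=\frac{\alpha}{r_{-j}(I,\sigma)}\,r_{-j}(h,\sigma).\qquad∎
$$

### A.3 Proof of Lemma 6

Write an $\eta$-trembling strategy as $\sigma'_j(a\mid J)=(1-\eta)\tau'(a\mid J)+\eta/|A(J)|$, where $\tau'(J)$ is a distribution. Apply Lemma 5 at the root to each $\sigma^t$, and then Lemma 4 at each $J$:

$$
\begin{aligned}
\sum_t\big[U^E_j(\sigma'_j,\sigma^t_{-j})-U^E_j(\sigma^t)\big]
&=(1-\eta)\sum_{J\in\mathcal I_j}r_j(J,\sigma'_j)\sum_t\langle\tau'(J)-\tau^t(J),g^t(J)\rangle\\
&\le|\mathcal I_j|\,\Delta\sqrt{mT}.
\end{aligned}\tag{2}
$$

Step 3 of the algorithm gives $r_j(h,\bar\sigma)=\frac1T\sum_tr_j(h,\sigma^t)$, by induction along the path to $h$. Expected utility is linear in these numbers. So the utility of any fixed strategy against $\bar\sigma_j$ is its average utility against the $\sigma^t_j$.

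Let $k$ be the opponent of $j$. Using $U^E_k=-U^E_j$, we obtain

$$
\begin{aligned}
U^E_j(\sigma'_j,\bar\sigma_k)-U^E_j(\bar\sigma)
={}&\frac1T\sum_t\big[U^E_j(\sigma'_j,\sigma^t_k)-U^E_j(\sigma^t)\big]\\
&+\frac1T\sum_t\big[U^E_k(\bar\sigma_k,\sigma^t_j)-U^E_k(\sigma^t)\big].
\end{aligned}
$$

Both $\sigma'_j$ and $\bar\sigma_k$ are $\eta$-trembling, so (2) bounds the right side by $n\Delta\sqrt{m/T}$. ∎

### A.4 Proof of Theorem 3(b)

Let the outputs converge to $(\sigma,\mu)$ along a subsequence. Each believed gain is a polynomial in the assessment, so part (a) gives $\operatorname{SReg}(\sigma,\mu)=0$. Hence $(\sigma,\mu)$ is a sequential equilibrium. Bayes' rule passes to the limit wherever $r(I,\sigma)>0$.

Bonanno [4] shows that every sequential equilibrium is a PBE. For completeness, we verify AGM-consistency directly. Pass to a further subsequence along which every ratio $r(h',\bar\sigma)/r(h,\bar\sigma)$ has a limit $L(h',h)\in[0,\infty]$. Declare $h\precsim h'$ when $L(h',h)<\infty$.

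This relation is transitive because ratios multiply. It is total because a ratio and its reciprocal cannot both tend to infinity. The number $L(ha,h)$ is the limiting probability of the edge $a$, which gives conditions 1 and 2. For $h\in I$, we have $\mu(h\mid I)=1/\sum_{h'\in I}L(h',h)$, which gives condition 3.

The statement about distance follows because the space of assessments is compact. ∎

### A.5 Proof of Proposition 7

Let $V_j(h)$ be the backward-induction value of $h$, so that $V_2=-V_1$. We show by induction from the leaves that

$$
\sum_{t\le T}\big|U^E_j(\sigma^t\mid h)-V_j(h)\big|=O(\sqrt T).\tag{3}
$$

The left side is the same for both players. The claim is trivial at leaves and follows by averaging at Nature's nodes.

At a node $h$ of player $j$, apply Lemma 4 against an action $a^\circ$ with $V_j(ha^\circ)=V_j(h)$. By (3) at the children, replacing their utilities by their values costs $O(\sqrt T)$. Hence

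$$
\sum_{t\le T}\sum_a\sigma^t(a\mid h)\,\big[V_j(h)-V_j(ha)\big]=O(\sqrt T).
$$

Every bracket is nonnegative. Together with (3) at the children, this proves (3) at $h$.

The same display shows that $\sigma^*$ gives probability $O(T^{-1/2})$ to each action with a positive bracket. Moving that probability to $a^\circ$ at every node yields a backward-induction profile, whose sequential regret is zero. This modification changes every believed gain by $O(T^{-1/2})$. ∎

## B Proof of Theorem 2

We build a game in which Player 1's iterates cycle, and Player 2 is offered a bet on Player 1's action. The bet is profitable against the average strategy, but its believed utility is negative on average over the iterates.

### B.1 The game

Let $A=\{(\pm1,0),(0,\pm1)\}$ and $e=(1,0)$. For a vector $a=(a_1,a_2)$, write $a^\perp=(-a_2,a_1)$.

Player 1 picks $a\in A$ at the root. Nature then announces a *duel* with probability $1/2$. It announces a *wager* with probability $1/2$ if $a=e$, and with probability $1/2000$ otherwise. With any remaining probability it stops the game.

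Player 2 hears the announcement but does not see $a$. In a duel, Player 2 picks $b\in A$. In a wager, Player 2 picks *pass* or *bet*. Each outcome carries two numbers:

| Outcome | $f$ | $\tilde f$ |
|---|---|---|
| duel with actions $a,b$ | $\langle b,a^\perp\rangle$ | $b_1-a_1$ |
| pass | $0$ | $150$ |
| bet, with $a=e$ | $1$ | $-150$ |
| bet, with $a\ne e$ | $-23$ | $-150$ |
| stop | $0$ | $0$ |

If $f=\tilde f$, the outcome is a leaf paying $f$ to Player 2. Otherwise it is a singleton information set with two leaves, paying Player 2 the amounts $f$ and $2\tilde f-f$. This node belongs to whichever player strictly prefers the first leaf. Player 1 always receives the negative of Player 2's payoff.

At such a node, regret matching mixes equally in iteration 1 and chooses the first leaf ever after. So **each outcome is worth $\tilde f$ to Player 2 in iteration 1, and $f$ in all later iterations.**

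The game has perfect recall. Its only non-singleton information sets are the duel and the wager, and both are reachable under every profile.

### B.2 A planar recurrence

Define $z_t=(p_t,q_t)$ by

$$
z_1=e,\qquad z_{t+1}=z_t+\frac{z_t^\perp}{N_t},\qquad N_t=|p_t|+|q_t|.
$$

Put $x^{t+1}(a)=\langle a,z_t\rangle^+/N_t$. This is a distribution on $A$ with mean $z_t/N_t$. We claim that for all $s\ge1$ and both signs,

$$
\sum_{t=1}^{s}x^{t+1}(\pm e)\ \ge\ \frac{s}{12}-\sqrt s .\tag{4}
$$

Each step raises $\|z_t\|^2$ by $\|z_t\|^2/N_t^2\in[\frac12,1]$. Hence $t/2\le\|z_t\|^2\le t$ and $\sqrt{t/2}\le N_t\le\sqrt{2t}$. Multiplying the two coordinates of the recurrence gives

$$
|p_t|-|q_t|=p_{t+1}q_{t+1}-p_tq_t+\frac{p_tq_t}{N_t^2}.
$$

We have $p_1q_1=0$, $|p_{s+1}q_{s+1}|\le(s+1)/2\le s$, and $|p_tq_t|\le N_t^2/4$. Summing over $t\le s$ therefore gives

$$
\sum_{t\le s}(|p_t|-|q_t|)\ge-\frac{5s}{4},
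\qquad\text{while}\qquad
\sum_{t\le s}(|p_t|+|q_t|)\ge\sum_{t\le s}\sqrt{t/2}\ge\frac{\sqrt2}{3}s^{3/2}.
$$

Add these inequalities and use $N_t\le\sqrt{2s}$ to get

$$
\sum_{t\le s}\frac{|p_t|}{N_t}\ge\frac s6-\frac{\sqrt s}{2}.
$$

The recurrence also gives $\sum_{t\le s}p_t/N_t=q_{s+1}$, and $|q_{s+1}|\le\sqrt{s+1}\le\frac32\sqrt s$. Since $x^{t+1}(\pm e)=(|p_t|\pm p_t)/(2N_t)$, claim (4) follows.

### B.3 The iterates

We prove by induction that after $t\ge1$ iterations the cumulative regrets are:

- $\frac12\langle a,z_t\rangle$ for action $a$ at the root;
- $\langle b,z_t\rangle$ for action $b$ in the duel;
- $150$ for *pass*, and a negative number for *bet*.

In iteration 1, strategies are uniform and outcomes are worth $\tilde f$. The wager has mean value zero, so $a$ is worth $a_1/2$ to Player 1. Whatever the initial beliefs, $b$ has regret $b_1$, *pass* has regret $150$, and *bet* has regret $-150$. This is the case $t=1$.

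Assume the statement through iteration $t$. In iteration $t+1$, both players use $x^{t+1}$ on $A$, and Player 2 passes. The Bayes belief in the duel is also $x^{t+1}$. Since $-\langle b,a^\perp\rangle=\langle a,b^\perp\rangle$, the believed action utilities are

$$
\frac{\langle a,z_t^\perp\rangle}{2N_t}\ \text{ at the root},\qquad
\frac{\langle b,z_t^\perp\rangle}{N_t}\ \text{ in the duel}.
$$

Both have mean zero under $x^{t+1}$, so the first two formulas hold for $t+1$. The regret of *pass* is unchanged.

The believed utility of *bet* is at most $1$. If $x^{t+1}(-e)>0$, then $x^{t+1}(e)=0$, and Bayes' rule makes it exactly $-23$. In either case it is at most $1-24\,x^{t+1}(-e)$. The corresponding bound holds in each of iterations $2,\dots,t$, and *pass* is worth zero in all of them. By (4), the cumulative regret of *bet* after iteration $t+1$ is at most

$$
-150+t-24\Big(\frac t{12}-\sqrt t\Big)=-6-(\sqrt t-12)^2<0 .
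$$

This completes the induction.

### B.4 The output

Let $\xi_T$ be the probability that $\sigma^*$ gives to $e$ at the root. By (4), $\liminf_T\xi_T\ge1/12$. The output gives probability $1/(2T)$ to *bet* and to the second leaf of each added node. Switching to *bet* therefore raises Player 2's expected utility by

$$
\frac{\xi_T}{2}-\frac{23\,(1-\xi_T)}{2000}+O(1/T).
$$

The lower limit of this gain is at least $\frac1{24}-\frac{23}{2000}>0.03$. The believed gain at the wager is this gain divided by the probability of reaching the wager, so it also exceeds $0.03$ for all large $T$. ∎
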